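\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\ba}{\mathbf{a}}

\title{\Large Polynomially Stable Recovery of Complex Exponential Sums of Order $N$ Requires Exactly $4N$ Nonadaptive Linear Measurements}
\author{Claude}
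\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An extended exponential sum $y(t)=\sum_{j}\big(\sum_{m}\gamma_{j,m}t^m\big)\e^{\lambda_jt}$ of order $N$ depends on at most $2N$ complex parameters. We ask how many linear measurements on $[0,P]$, chosen independently of $y$, are needed to recover every such sum stably in $L^2[0,P]$ if the complex frequencies are only known to satisfy $|\lambda_j|P\le R$. For fixed $N$ and $R\to\infty$ the threshold is $4N$. With fewer measurements, even if they are tailored to $R$, the condition number grows at least exponentially in $R$. For $2N$ measurements its smallest possible size is $\e^{R/\pi}$, up to powers of $R$. In contrast, the $4N$ Fourier samples with indices $0,\frac12,1,\ldots,2N-\frac12$ determine every sum of order at most $N$ without any bound on the frequencies, and their condition number has the exact order $R^{4N-1}$. We characterize all finite real index sets with this uniqueness property, show that none has fewer than $4N$ elements, and give a reconstruction algorithm.

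\textbf{Keywords:} extended exponential sums, Fourier coefficients, Prony's method, condition number, analytic sets.\\
\textbf{AMS classification:} 41A30, 42A16, 32C25, 94A12, 94A20.
\end{abstract}

\section{Introduction}

Derevianko and Plonka \cite{DP}, extending \cite{PPD}, showed how to compute an extended exponential sum
\begin{equation}\label{y}
y(t)=\sum_{j=1}^M\Big(\sum_{m=0}^{n_j}\gamma_{j,m}t^m\Big)\e^{\lambda_jt},\qquad \gamma_{j,n_j}\ne0,\quad \lambda_j\in\cc\ \text{distinct},
\end{equation}
of order $N=\sum_j(1+n_j)$ from at most $2N+2$ of its Fourier coefficients on $[0,P]$. Their method needs no Nyquist condition, but it has one proviso: if $2\pi\ii k/P$ with $k\in\zz$ is a frequency of $y$, then $k$ must be among the given indices. Thus no finite set of Fourier coefficients serves for all signals. We ask what it costs to remove this blind spot, and whether some other choice of about $2N$ linear measurements recovers all sums of order $N$ stably.

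Let us make the question precise. We write $\Y_N$ for the set of sums \eqref{y} of order at most $N$, including zero, and $\Y_N(R)$ for the subset with $|\lambda_j|P\le R$ for all $j$. A sum is \emph{proper} if all $n_j=0$, and \emph{undamped} if all $\lambda_j\in\ii\rr$. Its norm and its \emph{Fourier samples} are
\[
\|y\|:=\Big(\frac1P\int_0^P|y(t)|^2\dd t\Big)^{1/2},\qquad
c_\xi(y):=\frac1P\int_0^Py(t)\,\e^{-2\pi\ii\xi t/P}\dd t,\quad \xi\in\rr .
\]
A \emph{system of $L$ measurements} is a continuous linear map $\Phi:C^s[0,P]\to\cc^L$ with some $s\ge0$. This covers point values, derivatives and integrals against arbitrary integrable functions. Let $\alpha$ and $\beta$ be the infimum and the supremum of
\begin{equation}\label{quot}
\frac{\|\Phi y-\Phi\tilde y\|_2}{\|y-\tilde y\|},\qquad y,\tilde y\in\Y_N(R),\quad y\ne\tilde y .
\end{equation}
The \emph{condition number} of $\Phi$ is $\kappa_N(\Phi,R):=\beta/\alpha$, with the value $\infty$ if $\alpha=0$. It refers to the signal rather than its parameters, so no separation of the frequencies is required. Finally, $\kappa_{N,L}(R)$ denotes the infimum of $\kappa_N(\Phi,R)$ over all systems of $L$ measurements.

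We prove that for $R\ge1$, with constants $c,C>0$ depending only on $N$,
\begin{align}
\kappa_{N,L}(R)&=\infty, && L<2N,\label{m1}\\
c\,R^{1-4N}\exp\Big(\frac{4N-L}{8N}\,R\Big)\le\kappa_{N,L}(R)&\le C\,R^{8N-3}\,\e^{R/\pi}, && 2N\le L<4N,\label{m2}\\
c\,R^{1/(2L)}\le\kappa_{N,L}(R)&\le C\,R^{4N-1}, && L\ge4N.\label{m3}
\end{align}
For $L=2N$ the rate $1/\pi$ in \eqref{m2} is exact. Hence the growth changes from exponential to polynomial at precisely twice the number of parameters. The upper bound in \eqref{m3} is attained by $4N$ Fourier samples that do not depend on $R$, for example by any $2N$ classical coefficients together with any $2N$ samples at half-integers.

The idea behind the factor two is that a term $\gamma\e^{\lambda t}$ has two endpoint values, $\gamma$ and $\gamma\e^{\lambda P}$. If $\re\lambda$ can be large with either sign, these behave like independent unknowns, and either of them can carry the norm. A difference of two signals has $2N$ terms and thus $4N$ such unknowns. We obtain the lower bound in \eqref{m2} by applying the maximum principle to a product of endpoint values, on the analytic set of all sums with the same measurements.

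It is classical that $2N$ equispaced samples determine $y$ under a bound on $\operatorname{Im}\lambda_j$, and that $2N$ consecutive derivatives at one point do so without any bound. Cuyt and Lee \cite{CL} undo aliasing with a second, shifted grid of point samples; our second grid lies in the Fourier domain. Fixed sets of Fourier coefficients for other nonlinear families are studied in \cite{DKP}. That about twice as many generic measurements as parameters suffice for uniqueness is a general principle, see Sontag \cite{So}. It provides no explicit measurements and does not show that so many are necessary. The instability results in \cite{Ba,Mo} concern the parameters of closely spaced terms, while \cite{CKPS,CCSW} recover undamped signals without separation from random samples. For the problem posed here we know of no earlier lower bound beyond the parameter count $2N$.

\textbf{Outline.} Section 2 expresses the Fourier samples and the norm of $y$ through two polynomials. Section 3 characterizes the sets of Fourier samples that determine $\Y_N$, gives the reconstruction algorithm and proves \eqref{m3}. Section 4 proves \eqref{m1} and \eqref{m2}. It also shows that fewer than $4N$ integrals against exponential sums cannot even give uniqueness on $\Y_N$. Section 5 lists what remains open.

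\textbf{Notation.} After a rescaling we assume $P=1$. We write $D=\mathrm d/\mathrm dt$, and $\Pi_{n-1}$ for the complex polynomials of degree less than $n$. The largest modulus of a coefficient of a polynomial $p$ is $\|p\|_*$. The positive constants $c,C$ may change from line to line. They depend only on the order and, in Section 3.3, on the index set $\Gamma$.

\section{Representation of Fourier Samples via Boundary Polynomials}

Let $d(z)=\prod_{j=1}^n(z-\lambda_j)$, where zeros may be repeated, and let $E_d\subset\Y_n$ be the $n$-dimensional solution space of $d(D)y=0$. Every $y\in\Y_n(R)$ lies in such a space with all $|\lambda_j|\le R$. With the polynomial $Q(z,x):=(d(z)-d(x))/(z-x)$ we define the \emph{boundary polynomials} $p,q\in\Pi_{n-1}$ of $y\in E_d$ by
\[
p(z):=\big(Q(z,D)y\big)(0),\qquad q(z):=\big(Q(z,D)y\big)(1).
\]
Further, let $Y(z):=\int_0^1y(t)\e^{-zt}\dd t$, so that $c_\xi(y)=Y(2\pi\ii\xi)$. The identity \eqref{pq} below is integration by parts and is familiar from system identification \cite{PS}. At integer indices its two polynomials merge into $p-q$, which is the rational structure used in \cite{DP}.

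\begin{lemma}\label{l:pq}
For $y\in E_d$, written as in \eqref{y}, we have
\begin{align}
d(z)\,Y(z)&=p(z)-q(z)\,\e^{-z},\label{pq}\\
\frac{p(z)}{d(z)}&=\sum_{j}\sum_{m}\frac{m!\,\gamma_{j,m}}{(z-\lambda_j)^{m+1}}.\label{lap}
\end{align}
Conversely, if $p,q\in\Pi_{n-1}$ and $(p(z)-q(z)\e^{-z})/d(z)$ is entire, then $p$ and $q$ are the boundary polynomials of some $y\in E_d$.
\end{lemma}

\begin{proof}
Since $(z-D)Q(z,D)y=d(z)y$, we have
\[
D\big(\e^{-zt}Q(z,D)y(t)\big)=-d(z)\,\e^{-zt}y(t).
\]
Integration over $[0,1]$ gives \eqref{pq}. Integration over $[0,\infty)$ for large $\re z$ shows that $p/d$ is the Laplace transform of $y$, which is \eqref{lap}. In particular, $y\mapsto p$ is injective and hence a bijection from $E_d$ onto $\Pi_{n-1}$.

For the converse, choose $y\in E_d$ with boundary polynomials $p$ and $\tilde q$. By \eqref{pq}, $(q-\tilde q)/d$ is entire. As $q-\tilde q$ has degree less than $n$, it vanishes.
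\end{proof}

The boundary polynomials also control the norm, uniformly under collisions of the frequencies.

\begin{lemma}\label{l:norm}
Let $R\ge1$ and $|\lambda_j|\le R$ for $j=1,\ldots,n$. For $y\in E_d$ and $B:=\|p\|_*+\|q\|_*$,
\[
c\,R^{-n}B\le\|y\|\le C\,R^{n-1}B .
\]
\end{lemma}

\begin{proof}
At $z=\pi\ii k$, $k=0,\ldots,2n-1$, we have $|d(z)Y(z)|\le CR^n\|y\|$. By \eqref{pq} this bounds each of $p-q$ and $p+q$ at $n$ fixed points. Lagrange interpolation gives the first inequality.

Let $\omega\in\rr$, and consider the $n+1$ circles with center $\ii\omega$ and radii $1,3,\ldots,2n+1$. Each $\lambda_j$ has distance less than $1$ from at most one of them. Thus one circle has distance at least $1$ from all $\lambda_j$. For $\zeta$ on this circle,
\[
1+|\ii\omega-\lambda_j|\le(2n+3)|\zeta-\lambda_j|,\qquad
|p(\zeta)-q(\zeta)\e^{-\zeta}|\le CB\,(1+|\omega|)^{n-1}.
\]
Moreover, $1+|\omega|\le2R\,(1+|\ii\omega-\lambda_j|)$. The maximum principle for the entire function $Y$ yields
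\[
|Y(\ii\omega)|\le\frac{CB\,(1+|\omega|)^{n-1}}{\prod_{j=1}^n(1+|\ii\omega-\lambda_j|)}
\le\frac{CR^{n-1}B}{1+|\ii\omega-\lambda_1|}.
\]
The second inequality follows from Plancherel's theorem.
\end{proof}

For $\bl=(\lambda_j)_{j=1}^n\in\cc^n$ and $\ba\in\cc^n$ let $y_{\bl,\ba}$ be the element of $E_d$ with initial values $(y^{(\ell)}(0))_{\ell=0}^{n-1}=\ba$. The function $y_{\bl,\ba}(t)$ is entire in $(\bl,\ba,t)$. Consequently, $(\bl,\ba)\mapsto y_{\bl,\ba}$ is holomorphic with values in any $C^s[0,1]$.

\begin{lemma}\label{l:diff}
The numbers $\alpha$ and $\beta$ defined by \eqref{quot} are the infimum and the supremum of $\|\Phi y\|_2/\|y\|$ over $0\ne y\in\Y_{2N}(R)$.
\end{lemma}

\begin{proof}
Differences of elements of $\Y_N(R)$ lie in $\Y_{2N}(R)$, and every proper sum in $\Y_{2N}(R)$ is such a difference. The proper sums are dense in $\Y_{2N}(R)$ in the norm of $C^s[0,1]$, because $y_{\bl,\ba}$ is proper whenever the $\lambda_j$ are distinct.
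\end{proof}

From now on, $n:=2N$.

\section{Recovery from $4N$ Fourier Samples}

\subsection{Index Sets that Determine All Exponential Sums}

\begin{theorem}\label{t:unique}
For a finite set $\Gamma\subset\rr$ the following are equivalent.
\begin{enumerate}
\item[(1)] The map $\Phi_\Gamma y:=(c_\xi(y))_{\xi\in\Gamma}$ is injective on $\Y_N$.
\item[(2)] $\Phi_\Gamma$ is injective on the set of undamped proper sums in $\Y_N$.
\item[(3)] The $4N$ functions $\xi^\ell\cos\pi\xi$ and $\xi^\ell\sin\pi\xi$, $\ell=0,\ldots,2N-1$, are linearly independent on $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
With $z=2\pi\ii\xi$ we have
\[
\e^{\pi\ii\xi}\big(p(z)-q(z)\e^{-z}\big)=a(\xi)\cos\pi\xi+b(\xi)\sin\pi\xi,
\]
where $a(\xi)=(p-q)(z)$ and $b(\xi)=\ii(p+q)(z)$. Hence (3) is equivalent to
\begin{equation}\label{crit}
p,q\in\Pi_{n-1},\quad p(z)=q(z)\e^{-z}\ \text{for all } z\in2\pi\ii\,\Gamma\qquad\Longrightarrow\qquad p=q=0 .
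\end{equation}
Assume (3). If $y\in\Y_n$ and $\Phi_\Gamma y=0$, then \eqref{pq} and \eqref{crit} give $p=0$, so $y=0$. Applied to differences, this proves (1). Clearly (1) implies (2).

Suppose that (3) fails. Then there are real $a,b\in\Pi_{n-1}$, not both zero, such that $f(\xi)=a(\xi)\cos\pi\xi+b(\xi)\sin\pi\xi$ vanishes on $\Gamma$. This function has infinitely many real zeros: if $a=0$ it vanishes on $\zz$, and otherwise its values at large integers alternate in sign. Choose distinct real zeros $\omega_1,\ldots,\omega_n\notin\Gamma$, and set $d(z)=\prod_j(z-2\pi\ii\omega_j)$. By Lemma \ref{l:pq}, the pair $(p,q)\ne(0,0)$ corresponding to $(a,b)$ belongs to a nonzero sum $y=\sum_{j=1}^{2N}\gamma_j\e^{2\pi\ii\omega_jt}$. Since $d$ has no zero in $2\pi\ii\,\Gamma$, \eqref{pq} gives $\Phi_\Gamma y=0$. Splitting $y$ into two groups of $N$ terms, we see that (2) fails.
\end{proof}

We call such a set $\Gamma$ \emph{$N$-determining}.

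\begin{corollary}\label{c:sets}
An $N$-determining set has at least $4N$ elements, and at least $2N$ of them are not integers. The following sets are $N$-determining:
\begin{enumerate}
\item[(a)] any $2N$ points of $\theta_1+\zz$ together with any $2N$ points of $\theta_2+\zz$, where $\theta_1,\theta_2\in\rr$ and $\theta_1-\theta_2\notin\zz$;
\item[(b)] $\{\xi_0+kh:\ k=0,\ldots,4N-1\}$, where $\xi_0\in\rr$ and $h\in\rr\setminus\zz$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition (3) requires $4N$ points. If fewer than $2N$ points of $\Gamma$ are not integers, then $b(\xi)\sin\pi\xi$ vanishes on $\Gamma$ for some $0\ne b\in\Pi_{n-1}$, and (3) fails.

We check \eqref{crit} for the two examples. In case (a), both polynomials $p-\e^{-2\pi\ii\theta_\nu}q$, $\nu=1,2$, have $n$ zeros and therefore vanish. Hence $p=q=0$. In case (b), the values of $p-q\e^{-z}$ along the progression have the form $\tilde p(k)-\tilde q(k)\rho^k$, where $\tilde p,\tilde q\in\Pi_{n-1}$ and $\rho=\e^{-2\pi\ii h}\ne1$. This sequence satisfies a linear recurrence of order $2n$ and has $2n$ consecutive zeros. It is thus identically zero, which forces $\tilde p=\tilde q=0$ and $p=q=0$.
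\end{proof}

So however many classical Fourier coefficients are known, $2N$ further samples are needed to remove their blind spot.

\begin{remark}
For real-valued $y$ we have $c_{-\xi}(y)=\overline{c_\xi(y)}$. By (a) with $\theta_{1,2}=\pm\frac14$, any $2N$ samples with indices in $\frac14+\zz$ distinguish all real-valued sums in $\Y_N$.
\end{remark}

\subsection{Reconstruction of the Parameters}

We linearize \eqref{pq} in the way that is customary for rational interpolation. On an $N$-determining set this creates no false solutions.

\begin{theorem}\label{t:alg}
Let $\Gamma$ be $N$-determining and let $y\in\Y_N$ have order $J_0$. Let $d_0(z)=\prod_j(z-\lambda_j)^{n_j+1}$, and let $p_0,q_0$ be the corresponding boundary polynomials. For $0\le J\le N$ consider the linear system
\begin{equation}\label{sys}
d(2\pi\ii\xi)\,c_\xi(y)=p(2\pi\ii\xi)-q(2\pi\ii\xi)\,\e^{-2\pi\ii\xi},\qquad\xi\in\Gamma,
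\end{equation}
for a monic polynomial $d$ of degree $J$ and $p,q\in\Pi_{J-1}$, where $\Pi_{-1}=\{0\}$. It has no solution for $J<J_0$, and it has the unique solution $(d_0,p_0,q_0)$ for $J=J_0$.
\end{theorem}

\begin{proof}
By \eqref{pq}, $(d_0,p_0,q_0)$ is a solution for $J=J_0$. Let $(d,p,q)$ be a solution for some $J\le N$. Then
\[
(d_0p-dp_0)(z)=(d_0q-dq_0)(z)\,\e^{-z},\qquad z\in2\pi\ii\,\Gamma .
\]
Both polynomials have degree less than $2N$, so they vanish by \eqref{crit}. By \eqref{lap}, the fraction $p_0/d_0$ is in lowest terms. Hence $d_0$ divides $d$, and both claims follow.
\end{proof}

\begin{algorithm}[Reconstruction of $y\in\Y_N$]\label{alg}\mbox{}\\
\textbf{Input:} $N$, and the exact samples $c_\xi(y)$ on an $N$-determining set $\Gamma$.
\begin{enumerate}
\item[1)] Find the smallest $J$ for which \eqref{sys} is solvable, and its solution $(d,p,q)$.
\item[2)] Compute the partial fraction decomposition $p(z)/d(z)=\sum_{j,m}A_{j,m}(z-\lambda_j)^{-m-1}$.
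\end{enumerate}
\textbf{Output:} the order $J$, the frequencies $\lambda_j$, and the coefficients $\gamma_{j,m}=A_{j,m}/m!$.
\end{algorithm}

Periodic and non-periodic terms are treated alike.

\begin{example}
Let $N=1$, $y(t)=3\e^{4\pi\ii t}$ and $\tilde y(t)=5\e^{6\pi\ii t}$. Both have $c_0=c_1=0$ and $c_{1/2}=2\ii/\pi$. A fourth sample separates them, since $c_{3/2}(y)=6\ii/\pi$ and $c_{3/2}(\tilde y)=10\ii/(3\pi)$. For the data of $y$ and $d(z)=z-\lambda$, the system \eqref{sys} reads
\[
p=q,\qquad(\pi\ii-\lambda)\frac{2\ii}{\pi}=p+q=(3\pi\ii-\lambda)\frac{6\ii}{\pi}.
\]
Its solution is $\lambda=4\pi\ii$, $p=q=3$.
\end{example}

\subsection{Stability}

\begin{theorem}\label{t:stab}
If $\Gamma$ is $N$-determining, then
\[
c\,R^{4N-1}\le\kappa_N(\Phi_\Gamma,R)\le C\,R^{4N-1},\qquad R\ge1 .
\]
Moreover, $\kappa_{N,L}(R)\ge\frac13(R/2\pi)^{1/(2L)}$ for every $L\ge1$. In particular, \eqref{m3} holds.
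\end{theorem}

\begin{proof}
We use Lemma \ref{l:diff}. Since $|c_\xi(y)|\le\|y\|$ and $\Phi_\Gamma1\ne0$, we have $c\le\beta\le C$.

Let $y\in\Y_n(R)$. On $2\pi\ii\,\Gamma$, identity \eqref{pq} gives $|p(z)-q(z)\e^{-z}|\le CR^n\|\Phi_\Gamma y\|_2$. By \eqref{crit}, the maximum of the left-hand side over this set is a norm on the pairs $(p,q)$, and this norm does not depend on $d$ or $R$. Therefore $\|p\|_*+\|q\|_*\le CR^n\|\Phi_\Gamma y\|_2$, and Lemma \ref{l:norm} yields $\alpha\ge cR^{1-2n}$.

For the opposite estimate we may assume that $R$ is large, as $\kappa_N\ge1$. Let $\lambda_j=2\pi\ii(\lfloor R/2\pi\rfloor-j)$, $j=1,\ldots,n$. By Lemma \ref{l:pq} there is a $y\in E_d$ with $Y(z)=z^{n-1}(1-\e^{-z})/d(z)$. It satisfies
\[
\|\Phi_\Gamma y\|_2\le CR^{-n},\qquad
\|y\|\ge|Y(\lambda_1)|=\frac{|\lambda_1|^{n-1}}{|d'(\lambda_1)|}\ge cR^{n-1}.
\]
Thus $\alpha\le CR^{1-2n}$, which proves the first assertion. With $\Gamma=\{0,\frac12,\ldots,2N-\frac12\}$, and zero measurements added if $L>4N$, we get the upper bound in \eqref{m3}.

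Finally, let $\Phi$ be any system of $L$ measurements with $\alpha>0$. The functions $\e^{2\pi\ii kt}$, $0\le k\le R/2\pi$, are orthonormal. Their images lie in a ball of radius $\beta$ in $\cc^L$ and have mutual distances at least $\sqrt2\alpha$. Comparing volumes, we find $R/2\pi\le(1+\sqrt2\beta/\alpha)^{2L}\le(3\beta/\alpha)^{2L}$.
\end{proof}

Consequently, two sums in $\Y_N(R)$ that fit the same noisy Fourier samples on $\Gamma$ up to $\varepsilon$ differ by at most $CR^{4N-1}\varepsilon$ in norm, however close their frequencies are. This is a statement about the recovery problem, not a rounding error analysis of Algorithm \ref{alg}.

\section{Recovery from Fewer than $4N$ Linear Measurements}

\subsection{Exponential Instability of Arbitrary Measurements}

We use three standard facts about analytic subsets of complex Euclidean space, see \cite{Ch}. One holomorphic equation lowers the local dimension by at most one. A holomorphic function whose modulus has a local maximum on an analytic set is constant on that set near this point. A compact analytic set is finite. They give the following form of the distinguished boundary principle.

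\begin{lemma}\label{l:max}
Let $Z\subset\cc^n\times\cc^n$ be an analytic set of dimension at least $k$ at each of its points, where $1\le k\le n$. Assume that
\[
K:=\{(\bl,\ba)\in Z:\ |\lambda_j|\le R,\ j=1,\ldots,n\}
\]
is nonempty and compact, and let $G$ be entire. Then $\max_K|G|$ is attained at a point where $|\lambda_j|=R$ for at least $k$ indices $j$.
\end{lemma}

\begin{proof}
Among the maximum points choose one, $(\bl^*,\ba^*)$, for which $I=\{j:|\lambda_j^*|=R\}$ has the most elements. Suppose that $|I|<k$. Then
\[
Z':=\{(\bl,\ba)\in Z:\ \lambda_j=\lambda_j^*\ \text{for } j\in I\}
\]
has positive dimension at each point. Let $K'$ be the nonempty compact set of maximum points that lie in $Z'$. By the choice of $I$, each point of $K'$ satisfies $|\lambda_j|<R$ for $j\notin I$. It therefore has a neighborhood in $Z'$ that is contained in $K$, so $G$ is constant on $Z'$ near this point. Thus $K'$ is open in $Z'$. It is then a compact analytic set of positive dimension, which is impossible.
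\end{proof}

For the exact rate at $L=2N$ we need a polynomial whose real part is close to the harmonic extension of $\frac12|\re z|$ from the circle $|z|=R$.

\begin{lemma}\label{l:g}
For $R\ge1$ there is a polynomial $g_R$ such that
\begin{align}
\big|\re g_R(z)-\tfrac12|\re z|\big|&\le1, &&|z|=R,\label{g1}\\
-1\le\re g_R(z)-\tfrac12|\re z|&\le R/\pi+1, &&|z|\le R,\label{g2}\\
|g_R(z)-R/\pi|&\le|z|^2/(\pi R), &&|z|\le R.\label{g3}
\end{align}
\end{lemma}

\begin{proof}
Let
\[
g_R(z):=\frac R\pi\Big(1+2\sum_{\nu=1}^{\lceil R\rceil}\frac{(-1)^{\nu-1}}{4\nu^2-1}\Big(\frac zR\Big)^{2\nu}\Big).
\]
Then $\re g_R(R\e^{\ii\theta})$ is a partial sum of the Fourier series of $\frac R2|\cos\theta|$. The identity $\sum_{\nu>J}(4\nu^2-1)^{-1}=(4J+2)^{-1}$ gives \eqref{g1} and \eqref{g3}. The lower bound in \eqref{g2} follows from \eqref{g1}, since $|\re z|$ is subharmonic. On the imaginary axis $g_R$ is real and at most $R/\pi$. The upper bound therefore follows from the maximum principle in the left and right half-discs, where $|\re z|$ is harmonic.
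\end{proof}

\begin{theorem}\label{t:main}
Let $R\ge1$ and let $\Phi$ be any system of $L$ measurements. If $L<2N$, then $\kappa_N(\Phi,R)=\infty$. If $2N\le L<4N$, then
\begin{equation}\label{low1}
\kappa_N(\Phi,R)\ge c\,R^{1-4N}\exp\Big(\frac{4N-L}{8N}\,R\Big).
\end{equation}
If $L=2N$, then moreover
\begin{equation}\label{low2}
\kappa_N(\Phi,R)\ge c\,R^{1-4N}\,\e^{R/\pi}.
\end{equation}
The constant $c$ depends only on $N$.
\end{theorem}

\begin{proof}
If $L<n$, then $\Phi$ has a nontrivial kernel on every space $E_d$, so $\alpha=0$ by Lemma \ref{l:diff}. Now let $k:=2n-L\in\{1,\ldots,n\}$. We may assume that $\kappa:=\kappa_N(\Phi,R)$ is finite. Since $\kappa\ge1$, we may also assume that $R\ge2\pi n$.

1.\ Let $y^0(t):=\sum_{j=1}^n\e^{2\pi\ii jt}$, and write $y^0=y_{\bl^0,\ba^0}$ with $\lambda_j^0=2\pi\ii j$. The set
\[
Z:=\{(\bl,\ba)\in\cc^{n}\times\cc^n:\ \Phi y_{\bl,\ba}=\Phi y^0\}
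\]
is defined by $L$ holomorphic equations, so its dimension is at least $k$ at each point. Its closed subset $K$ from Lemma \ref{l:max} contains $(\bl^0,\ba^0)$. By Lemma \ref{l:diff},
\begin{equation}\label{fibre}
\|y_{\bl,\ba}\|\le\alpha^{-1}\|\Phi y^0\|_2\le\kappa\,\|y^0\|=\kappa\sqrt n,\qquad(\bl,\ba)\in K .
\end{equation}
The continuous function $\|y_{\bl,\ba}\|$ has a positive minimum on the compact set where all $|\lambda_j|\le R$ and $\|\ba\|_2=1$. Hence \eqref{fibre} bounds $\ba$, and $K$ is compact.

2.\ Let $p,q$ be the boundary polynomials of $y_{\bl,\ba}$. By \eqref{pq}, $q(\lambda_j)=\e^{\lambda_j}p(\lambda_j)$. We define the entire functions
\[
x_j(\bl,\ba):=\e^{\lambda_j/2}\,p(\lambda_j)=\e^{-\lambda_j/2}\,q(\lambda_j),\qquad j=1,\ldots,n .
\]
On $K$, Lemma \ref{l:norm} and \eqref{fibre} bound both $|p(\lambda_j)|$ and $|q(\lambda_j)|$ by $CR^{2n-1}\kappa$. Using the first expression for $x_j$ if $\re\lambda_j\le0$, and the second one otherwise, we obtain
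\begin{equation}\label{xj}
|x_j|\le CR^{2n-1}\kappa\;\e^{-|\re\lambda_j|/2}\qquad\text{on }K .
\end{equation}
On the other hand, \eqref{lap} shows that $|x_j(\bl^0,\ba^0)|=\prod_{\nu\ne j}|\lambda_j^0-\lambda_\nu^0|\ge1$.

3.\ For a polynomial $h$ we apply Lemma \ref{l:max} to $G:=\prod_{j=1}^nx_j\,\e^{h(\lambda_j)}$, and compare the maximum with the value at $(\bl^0,\ba^0)$. By \eqref{xj}, there are $\lambda_1,\ldots,\lambda_n$ in the disc $|z|\le R$, at least $k$ of them on its boundary, such that
\begin{equation}\label{key}
\exp\Big(\sum_{j=1}^n\re h(2\pi\ii j)\Big)\le\big(CR^{2n-1}\kappa\big)^n\exp\Big(\sum_{j=1}^n\big(\re h(\lambda_j)-\tfrac12|\re\lambda_j|\big)\Big).
\end{equation}

4.\ Choose $h(z)=z^2/(4R)$. For $|z|\le R$ we have $\re(z^2)+|z|^2=2(\re z)^2\le2R\,|\re z|$, that is,
\[
\re h(z)-\tfrac12|\re z|\le-\frac{|z|^2}{4R}.
\]
The last factor in \eqref{key} is thus at most $\e^{-kR/4}$, while the left-hand side is at least $c$. Taking $n$-th roots gives $\kappa\ge cR^{1-2n}\e^{kR/(4n)}$, which is \eqref{low1}.

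If $L=2N$, then $k=n$ and all $\lambda_j$ in \eqref{key} lie on the boundary. We choose $h=g_R$. By \eqref{g1} the last factor is at most $\e^n$, and by \eqref{g3} the left-hand side is at least $c\,\e^{nR/\pi}$. This proves \eqref{low2}.
\end{proof}

\subsection{A System of $2N$ Measurements with the Optimal Rate}

The rate $1/\pi$ is attained by the initial values of a filtered signal.

\begin{theorem}\label{t:upper}
For $R\ge1$ there is a polynomial $u$ such that the system
\[
\Phi y:=\big((D^\ell u(D)y)(0)\big)_{\ell=0}^{2N-1}
\]
satisfies $\kappa_N(\Phi,R)\le CR^{8N-3}\e^{R/\pi}$. In particular, \eqref{m2} holds, and $\log\kappa_{N,2N}(R)=R/\pi+O(\log R)$ as $R\to\infty$ for fixed $N$.
\end{theorem}

\begin{proof}
Let $u$ be a Taylor polynomial of $\exp(g_{R+1}(z)+z/2)$ with relative error at most $\frac12$ on $|z|\le R+1$. By \eqref{g2},
\begin{equation}\label{u}
c\,\max\{1,|\e^z|\}\le|u(z)|\le C\,\e^{R/\pi}\max\{1,|\e^z|\},\qquad|z|\le R+1 .
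\end{equation}
Let $y\in E_d$ with all $|\lambda_j|\le R$, and let $U$ be the union of the open unit discs centered at the $\lambda_j$. Its boundary has length at most $2\pi n$, and $|d|\ge1$ on $\partial U$. Each component of $U$ has diameter at most $2n$. By \eqref{lap} and the residue theorem,
\begin{equation}\label{cont}
y(t)=\frac1{2\pi\ii}\int_{\partial U}\frac{\e^{zt}p(z)}{d(z)}\dd z,\qquad
(\Phi y)_\ell=\frac1{2\pi\ii}\int_{\partial U}\frac{z^\ell u(z)p(z)}{d(z)}\dd z .
\end{equation}

1.\ We estimate the second integral on each component of $U$. If the component meets the half-plane $\re z\le0$, then $|u|\le C\e^{R/\pi}$ on its boundary. Otherwise we replace $p(z)$ by $q(z)\e^{-z}$, which by \eqref{pq} does not change the integral, and use $|u(z)\e^{-z}|\le C\e^{R/\pi}$. With Lemma \ref{l:norm} we obtain
\[
\|\Phi y\|_2\le C\e^{R/\pi}R^{2n-2}\big(\|p\|_*+\|q\|_*\big)\le C\e^{R/\pi}R^{3n-2}\|y\| .
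\]

2.\ Let $v:=u(D)y\in E_d$ and $\tilde p(z):=(Q(z,D)v)(0)$. The initial values of $v$ are the entries of $\Phi y$. The coefficient of $x^\ell$ in $Q(z,x)$ is a fixed homogeneous polynomial of degree $n-1-\ell$ in $z,\lambda_1,\ldots,\lambda_n$. Hence $|\tilde p|\le CR^{n-1}\|\Phi y\|_2$ on $\partial U$. Since $u$ has no zero in $\overline U$, we have
\[
y(t)=\frac1{2\pi\ii}\int_{\partial U}\frac{\e^{zt}\,\tilde p(z)}{u(z)\,d(z)}\dd z .
\]
Indeed, the right-hand side lies in $E_d$, the operator $u(D)$ maps it to $v$ by \eqref{cont}, and $u(D)$ is injective on $E_d$. For $0\le t\le1$, \eqref{u} gives $|\e^{zt}|\le C|u(z)|$. Thus $\|y\|\le CR^{n-1}\|\Phi y\|_2$.

The two steps and Lemma \ref{l:diff} yield $\beta/\alpha\le CR^{4n-3}\e^{R/\pi}$. For $L>2N$ we add zero measurements. The remaining claims follow from Theorem \ref{t:main}.
\end{proof}

\begin{remark}
Theorem \ref{t:main} needs both growing and decaying terms. If only frequencies with $\re\lambda_j\le0$ are admitted, then the preceding proof works with $u=1$ and without the factor $\e^{R/\pi}$. In that case $2N$ derivatives at $t=0$ already have a polynomially bounded condition number. For Fourier samples, in contrast, Theorem \ref{t:unique} shows that uniqueness without a frequency bound requires $4N$ of them even for undamped sums.
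\end{remark}

\subsection{Measurements Given by Exponential Sums}

For many common measurements, fewer than $4N$ values do not even give uniqueness on $\Y_N$. The next theorem covers moments, Legendre coefficients, samples of $Y$ at complex points, Fourier samples with a polynomial or trigonometric window, and all their linear combinations.

We use a theorem of Brownawell and Masser \cite[Proposition 2]{BM}, see also \cite[Theorem 1.5]{AKM}: \emph{an irreducible algebraic subvariety of $\cc^r\times(\cc\setminus\{0\})^r$ whose projection to $\cc^r$ has dimension $r$ contains a point of the form $(z_1,\ldots,z_r,\e^{z_1},\ldots,\e^{z_r})$.}

\begin{theorem}\label{t:exp}
Let $\varphi_1,\ldots,\varphi_L$ be extended exponential sums of arbitrary orders, where $L<4N$. Then there are two distinct proper sums $y,\tilde y\in\Y_N$ with
\[
\int_0^1y(t)\varphi_\ell(t)\dd t=\int_0^1\tilde y(t)\varphi_\ell(t)\dd t,\qquad\ell=1,\ldots,L .
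\]
\end{theorem}

\begin{proof}
We may assume that $L\ge1$ and that the $\varphi_\ell$ are linearly independent. By Lemma \ref{l:pq},
\[
\Big(\int_0^1\varphi_\ell(t)\,\e^{zt}\dd t\Big)_{\ell=1}^L=\mathbf A(z)-\e^z\,\mathbf B(z),
\]
where the entries of $\mathbf A(-z)$ and $\mathbf B(-z)$ are the Laplace transforms of $\varphi_\ell$ and $\varphi_\ell(1+\cdot)$, respectively. Thus each of $\mathbf A$ and $\mathbf B$ has linearly independent rational entries, and its values span $\cc^L$.

Let $r:=\lfloor L/2\rfloor+1\le\min\{L,2N\}$. Since $2r>L$, the system
\[
\sum_{j=1}^r\big(f_j\,\mathbf A(z_j)-h_j\,\mathbf B(z_j)\big)=\mathbf 0
\]
has a nonzero solution $(f_j,h_j)_{j=1}^r$ over the field $\cc(z_1,\ldots,z_r)$. Since $r\le L$, the vectors $\mathbf A(z_1),\ldots,\mathbf A(z_r)$ are independent over this field, and so are $\mathbf B(z_1),\ldots,\mathbf B(z_r)$. Hence some $f_j$ and some $h_\nu$ are nonzero. By permuting the variables we see that each of the $2r$ unknowns is nonzero in some solution. A generic linear combination of these solutions has no zero entry, and after clearing denominators its entries $f_j,h_j$ are polynomials.

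Write $\mathbf z=(z_1,\ldots,z_r)$. Let $H(\mathbf z)$ be the product of all $f_j$ and $h_j$, all differences $z_j-z_\nu$ with $j<\nu$, and the denominators of the entries of all $\mathbf A(z_j)$ and $\mathbf B(z_j)$. In the coordinates $z_0,\ldots,z_r,w_0,\ldots,w_r$, the equations
\[
w_0=H(\mathbf z),\qquad f_j(\mathbf z)\,w_j=h_j(\mathbf z),\quad j=1,\ldots,r,
\]
define a subvariety of $\cc^{r+1}\times(\cc\setminus\{0\})^{r+1}$. It is a graph over $\cc\times\{H\ne0\}$, so the theorem of Brownawell and Masser applies. We obtain a point $\mathbf z$ with $H(\mathbf z)\ne0$ and $f_j(\mathbf z)\e^{z_j}=h_j(\mathbf z)$ for all $j$. The proper sum $\sum_{j=1}^rf_j(\mathbf z)\e^{z_jt}$ is nonzero, and its integrals against all $\varphi_\ell$ vanish. As $r\le2N$, it is a difference of two proper sums in $\Y_N$.
\end{proof}

\section{Conclusions}

For extended exponential sums of fixed order $N$ with complex frequencies in a disc of radius $R$, the smallest number of nonadaptive linear measurements whose condition number can grow subexponentially in $R$ is $4N$. Fourier samples at integer and half-integer indices attain this number. They need no knowledge of $R$, and they detect the periodic terms that a fixed set of classical coefficients misses.

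Two questions remain open. For $2N<L<4N$ we have located the exponential rate only between $(4N-L)/(8N)$ and $1/\pi$. Further, we do not know whether Theorem \ref{t:exp} holds for arbitrary $\varphi_\ell\in L^2[0,1]$; by Theorem \ref{t:main}, any counterexample would be exponentially ill-conditioned. We have also made no attempt to optimize the dependence of the constants on $N$.

\end{document}
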